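# Causal Inference by Imperfect Surrogate Experiments: Identifiability and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a causal effect from experiments on surrogate variables that can be disturbed but not controlled. A manipulation may fail, reach only some levels, or move a variable away from its natural value by any known random rule. For variables with finite domains, we give a necessary and sufficient graphical condition for identifiability from such experiments, and a polynomial-time complete algorithm. The characterizations of $z$-identifiability and general identifiability are special cases. We also determine how much data is needed. The minimax squared error from $n$ units is asymptotically of order $\Gamma/n$, where $\Gamma$ is computed from the hedges of the diagram and a price attached to each surrogate. The constants do not depend on the manipulations, and the lower bound holds for all adaptive strategies.

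## 1 Introduction

When a treatment cannot be randomized, its effect may still be learned by experimenting on other variables.

Identification from observations alone is settled by the do-calculus and its associated algorithms [Pearl, 1995; Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006]. Bareinboim and Pearl [2012] introduced *$z$-identifiability*, in which every subset of a surrogate set $\mathbf Z$ can also be fixed at any level. Lee, Correa, and Bareinboim [2019] allowed an arbitrary family of manipulated sets (*general identifiability*), and Kivva et al. [2022] proved completeness for positive models. These are the results we strengthen.

Later work treats counterfactual queries [Correa, Lee, and Bareinboim, 2021], partially recorded data [Lee and Bareinboim, 2021; Kivva, Novik, and Kiyavash, 2026], soft interventions [Correa and Bareinboim, 2020], and estimation [Jung et al., 2023]. Kandasamy, Bhattacharyya, and Honavar [2019] determine which interventions identify all effects at once. Throughout this work, an experiment *replaces* the mechanism of the surrogate. Many experiments only modify its output.

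Consider Fig. 1(a), with diet $Z$, cholesterol $X$, and heart disease $Y$. Under perfect control of diet, $P_x(y)=P_z(x,y)/P_z(x)$. Suppose instead that a prescription of diet $z$ takes effect with probability $\lambda$, and that we do not see when it does. Diet remains confounded in the resulting distribution $P'$, so the diagram is unchanged. Nevertheless $P'(z,x,y)=\lambda P_z(x,y)+(1-\lambda)P(z,x,y)$, and hence

$$P_x(y)=\frac{P'(z,x,y)-(1-\lambda)P(z,x,y)}{P'(z,x)-(1-\lambda)P(z,x)}.\tag{1}$$

Now let diet have three ordered levels, and suppose we can only lower it by one step. We will see that the effect is then unidentifiable, even if the original diet is recorded. It becomes identifiable once we can also raise diet by one step. The answer therefore depends on more than which variables are manipulated.

| | Directed edges | Bidirected edges |
|---|---|---|
| (a) | $Z\to X\to Y$ | $X\leftrightarrow Z\leftrightarrow Y$ |
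| (b) | $Z_i\to X\to Y$ for $i\le r$ | $X\leftrightarrow Z_i\leftrightarrow Y$ for $i\le r$ |
| (c) | $Z_i\to X\to Y$ for $i\le r$ | $X\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_r\leftrightarrow Y$ |
| (d) | $J\to X\to Y$, $Z\to Y$ | $X\leftrightarrow Z\leftrightarrow J\leftrightarrow Y$ |

*Figure 1: Four diagrams, each with query $P_x(y)$.*

Eq. (1) also becomes unstable when $\lambda$ is small. One would like to know whether a better formula or a better experiment avoids this. Our contributions address both issues:

- We characterize identifiability from arbitrary known manipulations of natural values (Theorem 2(i)).
- We determine the asymptotic minimax error, up to constants that are uniform over the manipulations (Theorem 2(ii)).
- We give a polynomial-time complete algorithm, and show that the do-calculus with one reweighting rule is complete (Section 4).

Several ingredients come from elsewhere. Interventions that depend on natural values have been studied as targets of inference [Richardson and Robins, 2013; Sani, Lee, and Shpitser, 2020] and in bandit problems [Bareinboim, Forney, and Pearl, 2015]. Unreliable interventions appear in structure learning [Eaton and Murphy, 2007]. Simulating an ideal operation by a signed mixture of noisy ones is the idea of quantum error cancellation [Temme, Bravyi, and Gambetta, 2017], and is akin to effect restoration [Kuroki and Pearl, 2014]. Akbari, Etesami, and Kiyavash [2025] formulated the design of perfect experiments as a hitting-set problem for hedges. Our main new step is the converse: no strategy improves on simulating perfect experiments by more than a constant factor.

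## 2 Notation and Definitions

Let $G$ be an acyclic causal diagram over $\mathbf V$, with a fixed topological order. Each variable $V$ takes $k_V$ values, where $2\le k_V\le k<\infty$. We write $pa(V)$ for its parents, $Pa(\mathbf S)=\bigcup_{V\in\mathbf S}pa(V)$, and $G_{\mathbf S}$ for an induced subgraph. Note that $Pa(\mathbf S)$ need not contain $\mathbf S$.

A model consists of mutually independent exogenous variables $\mathbf U$ and functions $f_V(\mathbf v_{pa(V)},\mathbf U)$. Two functions may share an exogenous argument only if their variables are joined by a bidirected edge. The model is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$. For assignments $\mathbf a,\mathbf v$ to $\mathbf V$, put

$$\Psi(\mathbf a\mid\mathbf v)=P\big(f_V(\mathbf v_{pa(V)},\mathbf U)=a_V\text{ for all }V\big),\qquad Q[\mathbf H](\mathbf v)=\sum_{\mathbf a:\,\mathbf a_{\mathbf H}=\mathbf v_{\mathbf H}}\Psi(\mathbf a\mid\mathbf v).$$

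Thus $Q[\mathbf H](\mathbf v)=P(\mathbf v_{\mathbf H}\mid do(\mathbf v_{\mathbf V\setminus\mathbf H}))$. It is at least $P(\mathbf v)$ and depends only on the values of $\mathbf H\cup Pa(\mathbf H)$. The query is $\theta=P_{\mathbf x}(\mathbf y)$, with $\mathbf X,\mathbf Y$ disjoint and $\mathbf Y\neq\emptyset$.

**Definition 1** (Tool). *A tool for $V$ is a known probability kernel $K(z,o\mid a)$. It receives the natural value $a$ produced by $f_V$ and, using fresh randomness, outputs a final value $z$ and a finite-valued record $o$. The children of $V$ receive $z$, and the investigator sees $(z,o)$. A toolkit is a finite set of tools containing the passive tool, for which $z=a$ and the record is empty.*

A *perfect* tool outputs a fixed level and an empty record. Shifts, caps, added noise, and prescriptions that may fail are also tools. The record may hold the natural value, a noisy version of it, or an indicator of success.

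A tool depends on the unit only through $a$. Some restriction of this kind is needed, since arbitrarily confounded compliance generally yields only bounds [Balke and Pearl, 1997].

**Definition 2** (Design). *A design gives each variable a toolkit and specifies a nonempty family of studies. A study is a pair $(\mathbf Z,\mathbf W)$ of disjoint sets of variables. For a unit in this study, the investigator applies any tool from its toolkit to each $V\in\mathbf Z$, any perfect tool to each $V\in\mathbf W$, and the passive tool to all other variables.*

The setting of Bareinboim and Pearl is a single study $(\mathbf Z,\emptyset)$ with all perfect tools available on $\mathbf Z$. General identifiability corresponds to studies $(\emptyset,\mathbf W_i)$. We allow studies to involve $\mathbf X$ and $\mathbf Y$.

A choice of tools $\mathbf K=(K_V)$ produces the distribution

$$P_{\mathbf K}(\mathbf v,\mathbf o)=\sum_{\mathbf a}\Psi(\mathbf a\mid\mathbf v)\prod_VK_V(v_V,o_V\mid a_V).\tag{2}$$

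A *strategy* processes independent units one at a time, choosing a study and then choosing tools in topological order. Its choices may be random and may depend on everything seen so far, on the current unit or earlier ones. Given the earlier units, the probability of a unit's data, choices included, is (2) times a factor that does not involve the model.

**Definition 3** (Identifiability and risk). *The query $\theta$ is identifiable from a design if positive models that agree on all its distributions (2) agree on $\theta$. Fix $0<\eta<\prod_Vk_V^{-1}$, and let $\mathcal M_\eta$ be the set of models with $P(\mathbf v)\ge\eta$ for all $\mathbf v$. The minimax risk is*

$$R_n=\inf\ \sup_{M\in\mathcal M_\eta}E_M\big(\hat\theta-\theta(M)\big)^2,$$

*where the infimum is over strategies for $n$ units and estimators $\hat\theta$.*

From now on, a *constant* is a positive number that depends only on $G$, the domains, and $\eta$. In particular, it does not depend on the design.

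We next measure how well a toolkit imitates a perfect tool. Write $\bar K(z,o)=k_V^{-1}\sum_aK(z,o\mid a)$.

**Definition 4** (Price). *A simulator of level $z$ of $V$ is a probability vector $\rho$ on the toolkit, together with real weights $\omega(K,o)$, such that*

$$\sum_{K,o}\rho(K)\,\omega(K,o)\,K(z,o\mid a)=1\quad\text{for every }a.\tag{3}$$

*Its cost is $\sum_{K,o}\rho(K)\,\omega(K,o)^2\,\bar K(z,o)$. The price $\gamma_V(z)$ is the infimum of the costs, or $\infty$ if there is no simulator.*

By Cauchy–Schwarz, $\gamma_V(z)\ge1$, and a perfect tool gives equality. The price is finite exactly when the all-ones vector lies in the linear span of the vectors $K(z,o\mid\cdot)$.

**Lemma 1** (Reweighting). *Let $(\mathbf Z,\mathbf W)$ be a study, $\mathbf T\subseteq\mathbf Z$, and $\mathbf B=\mathbf T\cup\mathbf W$. Let $\mathbf b$ be levels for $\mathbf B$ whose prices are finite on $\mathbf T$. There is a non-adaptive way to treat a unit that gives, for every $\mathbf v$ agreeing with $\mathbf b$, a statistic $\xi_{\mathbf v}$ with*

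$$E\,\xi_{\mathbf v}=Q[\mathbf V\setminus\mathbf B](\mathbf v),\qquad E\,\xi_{\mathbf v}^2\le\prod_{V\in\mathbf T}2k\,\gamma_V(b_V).\tag{4}$$

*Proof.* For each $V\in\mathbf T$, take a simulator $(\rho_V,\omega_V)$ of $b_V$ with cost at most $2\gamma_V(b_V)$, and draw $K_V$ independently from $\rho_V$. Hold $\mathbf W$ at $\mathbf b_{\mathbf W}$ and use passive tools elsewhere. Let

$$\xi_{\mathbf v}=1[\mathbf V=\mathbf v]\prod_{V\in\mathbf T}\omega_V(K_V,o_V).$$

The mean follows from (2) and (3). The second moment follows from (2), using $K(z,o\mid a)\le k\bar K(z,o)$ and $\sum_{\mathbf a}\Psi(\mathbf a\mid\mathbf v)=1$. □

For negative results we use Le Cam's two-point argument.

**Lemma 2.** *Let $M,M'\in\mathcal M_\eta$ have values of $\theta$ that differ by $\Delta>0$. Suppose that, however one unit is treated, the $\chi^2$-divergence of its data under $M'$ from its data under $M$ is at most $\kappa$. If $\kappa=0$, then $\theta$ is not identifiable. If $n\kappa\le1/2$, then $R_n\ge\Delta^2/8$.*

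*Proof.* The first claim follows from Definition 3. For the second, Kullback–Leibler divergence is at most $\chi^2$-divergence, so the chain rule bounds it by $n\kappa$ for the whole sample. By Pinsker's inequality, the two sample distributions overlap in mass at least $1/2$. The two squared errors of any estimate sum to at least $\Delta^2/2$. Hence the two risks sum to at least $\Delta^2/4$. □

## 3 Characterizing Identifiability and Risk

Call a nonempty set *connected* if the bidirected edges inside it connect it. The maximal connected sets of a diagram are its *C-components* [Tian and Pearl, 2002].

Let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $G_{\mathbf V\setminus\mathbf X}$, including $\mathbf Y$. Then $Pa(\mathbf D)\subseteq\mathbf D\cup\mathbf X$. Call an assignment to $\mathbf D\cup\mathbf X$ *relevant* if it agrees with $\mathbf x$ and $\mathbf y$. The standard decomposition of the query is

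$$\theta=\sum_{\mathbf v\text{ relevant}}Q[\mathbf D](\mathbf v)=\sum_{\mathbf v\text{ relevant}}\ \prod_{\mathbf S}Q[\mathbf S](\mathbf v),\tag{5}$$

where $\mathbf S$ ranges over the C-components of $G_{\mathbf D}$. We use the hedges of Shpitser and Pearl [2006] in vertex-set form.

**Definition 5** (Hedge). *A hedge for a connected set $\mathbf S$ is a connected set $\mathbf F\supsetneq\mathbf S$ in which every variable has a directed path to $\mathbf S$ inside $\mathbf F$. A set $\mathbf B\subseteq\mathbf V\setminus\mathbf S$ breaks $\mathbf S$ if it meets every hedge for $\mathbf S$.*

**Lemma 3** (Tian and Pearl, 2002; Huang and Valtorta, 2006). *Let $\mathbf S$ be connected and $\mathbf B\subseteq\mathbf V\setminus\mathbf S$. Start from $\mathbf H=\mathbf V\setminus\mathbf B$. Alternately replace $\mathbf H$ by the ancestors of $\mathbf S$ in $G_{\mathbf H}$ and by the C-component of $G_{\mathbf H}$ containing $\mathbf S$. The iteration ends at $\mathbf S$ if and only if $\mathbf B$ breaks $\mathbf S$. In that case, in positive models and for each fixed $\mathbf b$, the table $Q[\mathbf S]$ at $\mathbf b$ is obtained from the table $Q[\mathbf V\setminus\mathbf B]$ at $\mathbf b$ by sums, products, and quotients.*

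*Proof.* No step discards a member of a hedge disjoint from $\mathbf B$, and the final set is either $\mathbf S$ or such a hedge. The two kinds of step from $\mathbf H$ to $\mathbf H'$ are carried out by Tian and Pearl's identities

$$Q[\mathbf H']=\sum_{\mathbf v_{\mathbf H\setminus\mathbf H'}}Q[\mathbf H],\qquad Q[\mathbf H']=\prod_{V\in\mathbf H'}\frac{Q[\mathbf H_{\le V}]}{Q[\mathbf H_{<V}]}.\tag{6}$$

Here $\mathbf H_{\le V}$ and $\mathbf H_{<V}$ are initial segments of $\mathbf H$, whose tables are given by the first identity. Neither identity varies $\mathbf b$. □

Lemmas 1 and 3 suggest a method: simulate a perfect experiment that breaks each component. A surrogate that is a parent of the component must be simulated at every relevant level. For any other surrogate, the cheapest level suffices.

**Definition 6** (Price of a query). *For a C-component $\mathbf S$ of $G_{\mathbf D}$ and $V\notin\mathbf S$, let*

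$$\gamma^{\mathbf S}(V)=\begin{cases}\max_{\mathbf v\text{ relevant}}\gamma_V(v_V)&\text{if }V\in Pa(\mathbf S),\\ \min_z\gamma_V(z)&\text{otherwise.}\end{cases}$$

*The price of $\theta$ is*

$$\Gamma=\max_{\mathbf S}\ \min_{(\mathbf Z,\mathbf W),\,\mathbf T}\ \prod_{V\in\mathbf T}\gamma^{\mathbf S}(V).\tag{7}$$

*The minimum is over studies with $\mathbf W\cap\mathbf S=\emptyset$ and sets $\mathbf T\subseteq\mathbf Z\setminus\mathbf S$ such that $\mathbf T\cup\mathbf W$ breaks $\mathbf S$. An empty product is $1$, and an empty minimum is $\infty$.*

It is not evident that this method is optimal. Tools that simulate nothing separately might be useful together, and nonlinear or adaptive methods might extract more from them. To exclude this we need an object dual to a simulator.

Fix $V$ and $z$. For a real vector $m$ indexed by the values of $V$, put

$$mK(z,o)=\sum_am(a)K(z,o\mid a),\qquad q_K(m)=\sum_{o:\,\bar K(z,o)>0}\frac{(mK(z,o))^2}{\bar K(z,o)}.$$

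Call $m$ a *mask* for $(V,z)$ if $\sum_am(a)=1$, $m(z)=0$, and $q_K(m)\le18k/\gamma_V(z)$ for every $K$ in the toolkit. We use the convention $1/\infty=0$, and write $e_a$ for the unit vector at $a$.

**Lemma 4.** *Every pair $(V,z)$ has a mask.*

*Proof.* Write $\gamma=\gamma_V(z)$. If $\gamma=\infty$, the all-ones vector $\mathbf 1$ is outside the span of the vectors $K(z,o\mid\cdot)$. So some $m$ with $\langle m,\mathbf 1\rangle=1$ is orthogonal to all of them. The passive tool gives $m(z)=0$.

Let $\gamma<\infty$, and fix $\rho$. Give the weight functions the inner product with weights $\rho(K)\bar K(z,o)$, omitting coordinates of weight zero. Write (3) as $A\omega=\mathbf 1$. The adjoint satisfies $\|A^*m\|^2=\sum_K\rho(K)q_K(m)$.

If (3) has no solution, some $m$ has $\langle m,\mathbf 1\rangle=1$ and $A^*m=0$. Otherwise the least-norm solution has the form $\omega=A^*m_0$, and $\langle m_0,\mathbf 1\rangle=\|\omega\|^2\ge\gamma$. Then $m=m_0/\|\omega\|^2$ has $\langle m,\mathbf 1\rangle=1$ and $\|A^*m\|^2\le1/\gamma$. Thus

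$$\sup_\rho\ \inf_{\langle m,\mathbf 1\rangle=1}\ \sum_K\rho(K)q_K(m)\le1/\gamma.$$

The function is continuous, linear in $\rho$ on a compact simplex, and convex in $m$ on a convex set. The minimax theorem [Sion, 1958] therefore lets us exchange the supremum and infimum. Hence a single $m$ with $\langle m,\mathbf 1\rangle=1$ has $q_K(m)\le2/\gamma$ for all $K$. For the passive tool this says $k_Vm(z)^2\le2/\gamma$.

Choose $a\ne z$ and let $m'=m+m(z)(e_a-e_z)$. Then $m'$ sums to one and $m'(z)=0$. Each $\sqrt{q_K}$ is a seminorm, and $q_K(e_a),q_K(e_z)\le k_V$. So $\sqrt{q_K(m')}\le3\sqrt{2/\gamma}$, and $m'$ is a mask. □

Masks at single variables can be assembled into a change of model that is nearly invisible to every experiment.

**Theorem 1.** *There are constants $\delta$ and $C_1$ with the following property. For every design there are $\varepsilon_0>0$ and models $M_\varepsilon\in\mathcal M_\eta$, for $0\le\varepsilon\le\varepsilon_0$, such that*

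*(a) $|\theta(M_\varepsilon)-\theta(M_0)|\ge\delta\varepsilon$;*

*(b) however one unit is treated, the $\chi^2$-divergence of its data under $M_\varepsilon$ from its data under $M_0$ is at most $C_1\varepsilon^2/\Gamma$.*

*The number $\varepsilon_0$ depends on the design only through a bound on the absolute entries of the chosen masks.*

*Proof.* The construction is given in the Appendix. □

We can now state the main result.

**Theorem 2.** *There are constants $c$ and $C$ such that, for every design:*

*(i) $P_{\mathbf x}(\mathbf y)$ is identifiable if and only if $\Gamma<\infty$.*

*(ii) If $\Gamma<\infty$, then for all sufficiently large $n$,*

$$c\,\frac{\Gamma}{n}\ \le\ R_n\ \le\ C\,\frac{\Gamma}{n}.$$

*The upper bound holds for every $n$ and is achieved by a non-adaptive strategy.*

*Proof.* Suppose $\Gamma<\infty$. For each pair $(\mathbf S,\mathbf v)$ in (5), take a study and a set $\mathbf T$ attaining the minimum in (7), and let $\mathbf B=\mathbf T\cup\mathbf W$. Set $b_V=v_V$ on $\mathbf B\cap Pa(\mathbf S)$. Use cheapest levels on the rest of $\mathbf T$ and arbitrary levels on the rest of $\mathbf W$. Then $\prod_{V\in\mathbf T}\gamma_V(b_V)\le\Gamma$.

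Lemma 1 identifies the table $Q[\mathbf V\setminus\mathbf B]$ at $\mathbf b$. Since $Q[\mathbf S]$ depends only on $\mathbf S\cup Pa(\mathbf S)$, Lemma 3 yields $Q[\mathbf S](\mathbf v)$. By (5), $\theta$ is identifiable.

For the upper bound, let $N$ be the number of pairs $(\mathbf S,\mathbf v)$, and allot $\lfloor n/N\rfloor$ units to each. Estimate each table entry by averaging its statistic from Lemma 1. Clip the average to $[\eta,1]$, an interval that contains the true value. Each entry then has mean squared error at most $(2k)^{|\mathbf V|}\Gamma/\lfloor n/N\rfloor$.

The formula for $\theta$ uses only sums, products, and quotients of the entries, so it is Lipschitz when they range over $[\eta,1]$. Only finitely many formulas can arise for a given diagram and domains. This proves $R_n\le C\Gamma/n$ for $n\ge N$. For $n<N$, use $R_n\le1\le N\Gamma/n$.

If $\Gamma=\infty$, Theorem 1 and Lemma 2 show that $\theta$ is not identifiable. If $\Gamma<\infty$, apply them with $\varepsilon^2=\min\{\varepsilon_0^2,\Gamma/(2C_1n)\}$ to obtain

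$$R_n\ge\frac{\delta^2}{8}\min\Big\{\varepsilon_0^2,\ \frac{\Gamma}{2C_1n}\Big\}.\tag{8}$$

This gives the lower bound for large $n$. □

To illustrate, consider a single study on all the surrogates of Fig. 1. In (a), the only hedge for $\{Y\}$ is $\{Z,X,Y\}$, so $\Gamma=\min_z\gamma_Z(z)$. If a three-level diet can only be lowered by one step, no level can be reached from all natural values, and (3) has no solution. Adding a tool that raises diet by one step gives the middle level a finite price. This proves the claims of the Introduction.

In (b), each $\{Z_i,X,Y\}$ is a hedge, so $\Gamma$ is the *product* of the surrogates' cheapest prices. In (c), the only hedge is the whole graph, so $\Gamma$ is their *minimum*.

With perfect tools, Theorem 2(i) recovers the criterion for general identifiability. In particular, $z$-identifiability holds exactly when $\mathbf Z\setminus\mathbf S$ breaks $\mathbf S$ for every component $\mathbf S$ of $G_{\mathbf D}$.[^1]

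[^1]: The condition printed as Theorem 3 of Bareinboim and Pearl [2012] is more restrictive, because it requires $\mathbf X$ to intercept all directed paths from the surrogates used to $\mathbf Y$. In Fig. 1(d), the components are $\{Z\}$, which has no hedge, and $\{Y\}$, whose only hedge is the whole graph. The effect is therefore unidentifiable from observations but identifiable with experiments on $Z$, although $Z\to Y$ is not intercepted. This also follows from general identifiability.

For prescriptions that may fail, we obtain the rate at every sample size. An *encouragement* to $z$ imposes $z$ with probability $\lambda$ and otherwise keeps the natural value.

**Corollary 1.** *Consider one study $(\mathbf Z,\emptyset)$. Let each toolkit on $\mathbf Z$ consist of the passive tool and an encouragement to each level. Suppose $\theta$ is identifiable under perfect control of $\mathbf Z$, and let*

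$$\tau=\max_{\mathbf S}\ \min\{|\mathbf T|:\mathbf T\subseteq\mathbf Z\setminus\mathbf S\text{ breaks }\mathbf S\}.$$

*Up to constant factors, for all $n\ge1$ and $0<\lambda\le1$,*

$$R_n\asymp\begin{cases}\min\{1,\ \lambda^{-\tau}/n\}&\text{if success is recorded,}\\ \min\{1,\ \lambda^{-2\tau}/n\}&\text{if records are empty.}\end{cases}$$

*Proof.* Fix $z$ and $a\ne z$. Only a successful encouragement to $z$ leads from $a$ to $z$. So (3) forces $\rho\omega\lambda=1$, where $\rho$ is the probability of this tool and $\omega$ is the weight of the corresponding record.

If success is recorded, the cost is at least $\rho\omega^2\lambda\ge1/\lambda$, and weighting successes by $1/\lambda$ attains it. If records are empty, the cost is at least $\rho\omega^2/k\ge1/(k\lambda^2)$. Using the encouragement and the passive tool equally often, with weights $2/\lambda$ and $-2(1-\lambda)/\lambda$, costs at most $4/\lambda^2$. Thus $\Gamma\asymp\lambda^{-\tau}$ or $\lambda^{-2\tau}$, respectively.

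In the two cases $q_K(e_a)\le\lambda$ and $q_K(e_a)\le k\lambda^2$, so $e_a$ is a mask. It is also a mask outside $\mathbf Z$, where we may take the toolkits to be passive only. Hence $\varepsilon_0$ is a constant. Now combine (8), Theorem 2(ii), and $R_n\le1$. □

The integer $\tau$ grades the $z$-identifiable effects by difficulty, and ordinary identifiability is the case $\tau=0$. For identification alone, generic tools are either as good as perfect control or useless.

**Corollary 2.** *Consider one study $(\mathbf Z,\emptyset)$ in which each $V\in\mathbf Z$ has $r_V$ tools besides the passive one, all with empty records. For Lebesgue-almost all kernels, $\theta$ is identifiable if and only if it is identifiable under perfect control of $\{V\in\mathbf Z:r_V\ge k_V-1\}$.*

*Proof.* Fix $z$. If $r_V\ge k_V-1$, then $e_z$ and the $r_V$ vectors $K(z\mid\cdot)$ generically span $\mathbb R^{k_V}$, so the price is finite. If $r_V\le k_V-2$, these vectors together with $\mathbf 1$ are generically independent, so the price is infinite. Apply Theorem 2(i). □

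## 4 A Complete Algorithm

Computing $\Gamma$ means finding sets that meet all hedges at least total weight $\sum\log\gamma^{\mathbf S}(V)$. This is the design problem of Akbari, Etesami, and Kiyavash [2025], which they show to be NP-hard. Theorem 2 says which weights make its solution statistically optimal up to a constant.

Deciding whether $\Gamma$ is finite is easier, because all surrogates of finite price can be used at once. Fig. 2 gives the procedure.

> **function** $\mathbf{ID}^{\mathrm{imp}}(\mathbf y,\mathbf x,\text{design},G)$
>
> OUTPUT: an expression for $P_{\mathbf x}(\mathbf y)$, or FAIL.
>
> 1. For each $V$, find the set $L_V$ of levels for which (3) is solvable with uniform $\rho$. Store the weights.
> 2. Compute $\mathbf D$. Perform steps 3–5 for each C-component $\mathbf S$ of $G_{\mathbf D}$.
> 3. Let $\mathbf A$ consist of the variables $V\in Pa(\mathbf S)\setminus\mathbf S$ whose relevant values all lie in $L_V$, and the variables $V\notin\mathbf S\cup Pa(\mathbf S)$ with $L_V\ne\emptyset$.
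> 4. Find a study $(\mathbf Z,\mathbf W)$ with $\mathbf W\cap\mathbf S=\emptyset$ for which the iteration of Lemma 3, with $\mathbf B=\mathbf W\cup(\mathbf Z\cap\mathbf A)$, ends at $\mathbf S$. If there is none, FAIL.
> 5. Set $b_V=v_V$ on $\mathbf B\cap Pa(\mathbf S)$. On the rest of $\mathbf B$ choose any levels, taking them from $L_V$ for $V\in\mathbf Z$. Express $Q[\mathbf S](\mathbf v)$ by the first identity in (4), followed by (6).
> 6. Return (5).

*Figure 2: Identification from imperfect surrogate experiments. The assignment $\mathbf v$ is kept symbolic.*

**Theorem 3** (soundness). *Any expression returned by $\mathbf{ID}^{\mathrm{imp}}$ equals $P_{\mathbf x}(\mathbf y)$ in every positive model.*

*Proof.* By step 3, every level that step 5 needs on $\mathbf Z\cap\mathbf A$ has a simulator. The first identity in (4) uses only (3), so it holds for the stored weights. Lemma 3 and (5) justify the remaining steps. □

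**Theorem 4** (completeness). *If $\mathbf{ID}^{\mathrm{imp}}$ fails, then $P_{\mathbf x}(\mathbf y)$ is not identifiable. When the tools are given as tables of rational numbers, the algorithm runs in polynomial time.*

*Proof.* The set $\mathbf A$ consists of the variables with $\gamma^{\mathbf S}(V)<\infty$. A set that breaks $\mathbf S$ still does so when enlarged within $\mathbf V\setminus\mathbf S$. Failure therefore means that the minimum in (7) is infinite for $\mathbf S$, and Theorem 2(i) applies.

Step 1 is Gaussian elimination. Each run of the iteration in step 4 takes $O(|\mathbf V|)$ graph searches. The output is the resulting sequence of symbolic operations. □

**Corollary 3.** *The do-calculus, the rules of probability, and the reweighting identity in (4) together derive every identifiable effect.*

*Proof.* By Theorem 4, every identifiable effect is obtained from (4), (5), and (6). The last two are derivable in the do-calculus [Huang and Valtorta, 2006]. □

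## Conclusion

Imperfect surrogate experiments identify exactly the effects that are identified by the perfect experiments they can simulate with signed weights. Up to a constant factor, the asymptotic error is also that of the cheapest such simulation. Adaptive assignment changes neither conclusion.

We have assumed finite domains and known tools that can be combined freely within a study. Our constants may grow rapidly with the diagram. Outside Corollary 1, the sample size at which the lower bound takes effect may depend on the design. We leave open the cases of continuous variables and of tools whose availability depends on confounded covariates.

## Appendix: Proof of Theorem 1

We perturb a model without confounding, in the spirit of Evans [2018]. The random signs on spanning trees adapt the parity constructions of Shpitser and Pearl [2006]. The additional idea is to superpose all hedges, with coefficients chosen so that the likelihood ratio involves only sets that break $\mathbf S$.

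Let $\mathbf S$ attain the maximum in (7). Choose a relevant $\mathbf v^*$ with $\gamma_V(v_V^*)=\gamma^{\mathbf S}(V)$ for all $V\in Pa(\mathbf S)\setminus\mathbf S$. This is possible because relevant assignments form a product set. Let $I(\mathbf v)$ indicate that $\mathbf v$ agrees with $\mathbf v^*$ on $Pa(\mathbf S)$.

For $V\in\mathbf D$ choose a value $v_V^\circ\ne v_V^*$, and for $V\in\mathbf S$ put $h_V=e_{v_V^*}-e_{v_V^\circ}$. Fix a mask $m_{V,z}$ for every pair $(V,z)$.

**Step 1: A polynomial that encodes the hedges.** Let $\mathcal F$ consist of $\mathbf S$ and its hedges. This family is closed under unions. For $t\in\{0,1\}^{\mathbf V\setminus\mathbf S}$, the product

$$\prod_{\mathbf F\text{ a hedge}}\Big(1-\prod_{V\in\mathbf F\setminus\mathbf S}(1-t_V)\Big)$$

equals $1$ if the support of $t$ breaks $\mathbf S$, and $0$ otherwise. Expand it, using $(1-t_V)^2=1-t_V$ and closure under unions. The result is a multilinear polynomial

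$$g(t)=\sum_{\mathbf F\in\mathcal F}c_{\mathbf F}\prod_{V\in\mathbf F\setminus\mathbf S}(1-t_V),\qquad c_{\mathbf S}=1.\tag{9}$$

The coefficient of $\prod_{V\in\mathbf B}t_V$ in $g$ is $d_{\mathbf B}=\sum_{\mathbf B'\subseteq\mathbf B}(-1)^{|\mathbf B\setminus\mathbf B'|}g(1_{\mathbf B'})$. If $\mathbf B$ does not break $\mathbf S$, neither does any subset, so $d_{\mathbf B}=0$. Hence, for all real $t$,

$$g(t)=\sum_{\mathbf B\text{ breaks }\mathbf S}d_{\mathbf B}\prod_{V\in\mathbf B}t_V,\qquad|d_{\mathbf B}|\le2^{|\mathbf V|}.\tag{10}$$

**Step 2: The base model.** Let $\pi$ be a collection of conditional probability tables, and abbreviate $\pi_V(a\mid\mathbf v_{pa(V)})$ to $\pi_V(a)$. Define

$$\Lambda(\pi)=\sum_{\mathbf v\text{ relevant}}I(\mathbf v)\prod_{V\in\mathbf S}h_V(v_V)\prod_{V\in\mathbf D\setminus\mathbf S}\pi_V(v_V).$$

We claim that this polynomial in $\pi$ is not identically zero. Let each $V\in\mathbf D\setminus\mathbf S$ output $v_V^*$ if its parents agree with $\mathbf v^*$, and $v_V^\circ$ otherwise. In a nonzero summand, whenever $V\in\mathbf D$ has $v_V=v_V^*$, its parents agree with $\mathbf v^*$. This is forced by $I$ for $V\in\mathbf S$, and by $\pi_V$ otherwise.

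The values on $\mathbf Y$ agree with $\mathbf v^*$, and every member of $\mathbf D$ has a directed path to $\mathbf Y$ inside $\mathbf D$. So only $\mathbf v=\mathbf v^*$ contributes, and $\Lambda=1$.

A nonzero polynomial cannot vanish on an open set of tables. We may therefore fix $\pi$ close to uniform with

$$\Lambda(\pi)\ne0,\qquad\pi_V\ge\frac1{2k_V},\qquad\prod_V\pi_V(v_V)>\eta\ \text{ for all }\mathbf v.$$

Make this choice once for each of the finitely many queries and pairs $(\mathbf S,\mathbf v^*)$. Let $\delta$ be the least resulting value of $|\Lambda(\pi)|$. It is a constant.

**Step 3: The perturbed model.** Let $\beta=(\mathbf F,\mathbf r)$ range over pairs in which $\mathbf F\in\mathcal F$ and $\mathbf r$ is an assignment to $Pa(\mathbf F)$ agreeing with $\mathbf v^*$ on $Pa(\mathbf S)$. Every $V\in\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$, so $r_V$ is defined. Put

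$$h_{\beta,V}=\begin{cases}h_V&\text{if }V\in\mathbf S,\\ \pi_V(\cdot\mid\mathbf r_{pa(V)})-m_{V,r_V}&\text{if }V\in\mathbf F\setminus\mathbf S.\end{cases}$$

Each of these vectors sums to zero.

For each $\beta$, choose a spanning tree of bidirected edges on $\mathbf F$, and place an independent uniform sign on each tree edge. Signs for different $\beta$ are independent. Let $\sigma_{\beta,V}$ be the product of the signs of $\beta$ on the edges at $V$. The signs on a bidirected edge together form its exogenous variable.

Given the signs and parent values $\mathbf p$, let $V$ use private noise to draw its natural value from

$$\pi_V(a\mid\mathbf p)+\sum_{\beta=(\mathbf F,\mathbf r):\,V\in\mathbf F}\alpha_{\beta,V}\,\sigma_{\beta,V}\,1[\mathbf p=\mathbf r_{pa(V)}]\,h_{\beta,V}(a).\tag{11}$$

To specify the amplitudes, fix $V_0\in\mathbf S$. Take $\alpha_{\beta,V}=\alpha$ for $V\ne V_0$, and $\alpha_{\beta,V_0}=\varepsilon c_{\mathbf F}/\alpha^{|\mathbf F|-1}$. Choosing first $\alpha>0$ and then $\varepsilon_0$ small makes (11) a positive probability vector for all $0\le\varepsilon\le\varepsilon_0$. This defines a model $M_\varepsilon$ on $G$.

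To compute $\Psi$, multiply (11) over all variables and average over the signs. In the expansion, each variable selects either $\pi_V$ or one index $\beta$. A term survives only if, for every tree edge of every $\beta$, both endpoints select $\beta$ or neither does. So a selected $\beta$ is selected by all of its set $\mathbf F$. All these sets contain $V_0$, so at most one $\beta$ is selected. Its indicators force $\mathbf r=\mathbf v_{Pa(\mathbf F)}$. Therefore

$$\begin{aligned}\Psi_\varepsilon(\mathbf a\mid\mathbf v)={}&\prod_V\pi_V(a_V)\\&+\varepsilon I(\mathbf v)\prod_{V\in\mathbf S}h_V(a_V)\sum_{\mathbf F\in\mathcal F}c_{\mathbf F}\prod_{V\in\mathbf F\setminus\mathbf S}(\pi_V-m_{V,v_V})(a_V)\prod_{V\notin\mathbf F}\pi_V(a_V).\end{aligned}\tag{12}$$

Shrinking $\varepsilon_0$ ensures that $M_\varepsilon\in\mathcal M_\eta$. All these choices depend on the design only through a bound on the masks.

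**Step 4: The query changes.** Since $\mathbf S$ is a C-component of $G_{\mathbf D}$, every hedge for it contains a variable outside $\mathbf D$. In computing $Q[\mathbf D]$, we sum over the natural value of that variable, which cancels the hedge's term in (12). Only $\mathbf F=\mathbf S$ remains. By (5),

$$\theta(M_\varepsilon)-\theta(M_0)=\varepsilon\Lambda(\pi).$$

This proves (a).

**Step 5: The data change little.** Condition on the chosen study $(\mathbf Z,\mathbf W)$, and allow the tools to be chosen adaptively. For a unit's data, define

$$s_V=\frac{h_VK_V(v_V,o_V)}{\pi_VK_V(v_V,o_V)}\quad(V\in\mathbf S),\qquad t_V=\frac{m_{V,v_V}K_V(v_V,o_V)}{\pi_VK_V(v_V,o_V)}\quad(V\notin\mathbf S).$$

Outcomes with a zero denominator are impossible in both models. The probabilities of the investigator's choices cancel from the likelihood ratio. By (2), (9), and (12), that ratio is

$$1+\varepsilon\,I(\mathbf v)\,g(t)\prod_{V\in\mathbf S}s_V.\tag{13}$$

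If some $V\in\mathbf S$ lies in $\mathbf W$, then $s_V=\sum_ah_V(a)=0$, and the divergence is zero. So assume $\mathbf W\cap\mathbf S=\emptyset$. We have:

- $|s_V|\le2k$ for $V\in\mathbf S$, because $\pi_V\ge1/(2k)$;
- $t_V=1$ for $V\in\mathbf W$, because masks sum to one;
- $t_V=0$ for $V\notin\mathbf S\cup\mathbf Z\cup\mathbf W$, because $m_{V,z}(z)=0$.

By (10), $g(t)$ is thus a sum of at most $2^{|\mathbf V|}$ terms $d_{\mathbf B}\prod_{V\in\mathbf T}t_V$. In each term, $\mathbf T=\mathbf B\cap\mathbf Z$ is disjoint from $\mathbf S$, and $\mathbf T\cup\mathbf W\supseteq\mathbf B$ breaks $\mathbf S$. The choice of $\mathbf S$ gives $\prod_{V\in\mathbf T}\gamma^{\mathbf S}(V)\ge\Gamma$.

For $V\in\mathbf T$, let $I_V(z)=1[z=v_V^*]$ if $V\in Pa(\mathbf S)$, and $I_V(z)=1$ otherwise. Then $I(\mathbf v)\le\prod_{V\in\mathbf T}I_V(v_V)$. Under $M_0$, given the past and the tool $K_V$, the pair $(v_V,o_V)$ has distribution $\pi_VK_V\ge\bar K_V/2$. The mask inequality gives

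$$E_0\big[I_V(v_V)\,t_V^2\mid\text{past},K_V\big]\le2\sum_zI_V(z)\frac{18k}{\gamma_V(z)}\le\frac{36k^2}{\gamma^{\mathbf S}(V)}.$$

This bound holds for every past and every tool. Applying it successively, from the last variable of $\mathbf T$ to the first, gives

$$E_0\Big[I(\mathbf v)\prod_{V\in\mathbf T}t_V^2\Big]\le\frac{(36k^2)^{|\mathbf V|}}{\Gamma}.$$

The $\chi^2$-divergence is the second moment under $M_0$ of the second term in (13). By Cauchy–Schwarz over the terms of $g$, it is at most $C_1\varepsilon^2/\Gamma$ for a constant $C_1$. In particular, it is zero when $\Gamma=\infty$. This proves (b). □
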